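# No Single Noisy and Abstaining Oracle Is Hardest at Every Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider learning a threshold on $[0,1]$ from an imperfect oracle. At distance $r$ from the threshold, the oracle answers with probability $\Omega(r^\alpha)$, and its answers beat a coin toss by $\Omega(r^\beta)$. Accuracy $\epsilon$ is known to cost about $\epsilon^{-(\alpha+2\beta)}$ queries in the worst case, but the hard oracle depends on $\epsilon$. We ask whether one oracle can be this hard at all accuracies.**

**We show that it cannot, and we determine the exact exponent $\lambda^*<\alpha+2\beta$ that a fixed oracle can sustain. For $\alpha=\beta=1$ it is $1+2/\sqrt3$ instead of $3$. For $\alpha\ge1+2\beta$ it is $\alpha$, as if there were no noise. Our algorithm retains the minimax rate and, against every oracle, beats it polynomially at infinitely many scales. We also find the exact exponent for oracles with monotone abstention rates.**

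## I. Introduction

An active learner looks for an unknown threshold by asking an oracle to label points of its choice. In the model of Yan, Chaudhuri and Javidi [10], the oracle may flip the label or decline to give one. The permitted rates of both failures grow near the threshold, with exponent $\alpha$ for abstention and $\beta$ for noise. They show that the two costs multiply, so that the minimax query complexity is $\tilde\Theta(\epsilon^{-(\alpha+2\beta)})$. Their algorithm discards abstentions, and they conclude that abstentions say little about the threshold.

Their lower bound chooses the oracle after the accuracy has been set. A learner that refines its estimate over time, however, keeps talking to the same oracle. This work asks how hard a single oracle can be at all small accuracies at once.

Such an oracle faces a conflict. To be hard at a fine scale, it must rarely answer near the threshold. But it is allowed to answer rarely only near the threshold, so a learner that finds such a place has located the threshold without using any labels.

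We resolve this conflict exactly. We give an algorithm that combines bisection with a random search for places where the oracle rarely answers. We also give a matching lower bound, in which the oracle hides these places among decoys.

Two conclusions follow. First, the costs of abstention and noise multiply only at widely separated scales: after one such accuracy $\epsilon$, the next can be no larger than about $\epsilon^{1+2\beta}$. Second, a learner that reads the abstentions beats the minimax rate infinitely often against every oracle, with no assumption beyond those of [10].

## II. Related Work

Castro and Nowak [5] found the minimax exponent $2\beta$ for an oracle that never abstains, and [10] extended this to $\alpha+2\beta$.

The work closest to ours is the sequel [11]. It compares abstention counts at nearby points, and it needs only $\tilde O(\epsilon^{-\alpha})$ queries when the answer rate is exactly a power of the distance to the threshold. Abstentions are also informative in correctly specified parametric models [9]. These gains come from extra assumptions on the abstention rate, whereas our main theorem assumes only an upper bound on it. The lower bound of [10] is restated in [11] with the oracle quantified before the accuracy. Theorem 3 shows that the oracle there must be allowed to depend on the accuracy, as it does in the original proof.

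Lower bounds for a fixed distribution were studied by Antos and Lugosi [2] and in the theory of universal learning [4], [7]. Those bounds are required to hold for infinitely many sample sizes. In that sense $\alpha+2\beta$ remains the right exponent (Theorem 2(c)). The new exponent appears when the bound must hold for all large sample sizes. Our definition of query complexity follows [3].

Our algorithm looks for a deep node in a tree, a task studied under other assumptions in [1], [8]. The recurrence in Lemma 9 is of the kind that gives the constant $4$ in online bidding [6].

## III. Preliminaries

The instance space is $[0,1]$, and the true label of $x$ is $\mathbb I(x\ge\theta^*)$ for an unknown $\theta^*\in[0,1]$. An *oracle* $L$ consists of $\theta^*$ and, for each $x$, a distribution on $\{0,1,\perp\}$, where $\perp$ denotes abstention. Each query at $x$ receives an independent draw $Y$ from this distribution. We write $\rho(x)=P(Y\ne\perp\mid x)$ for the *answer rate*.

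**Assumption 1.** *There are known constants $\alpha,\beta>0$, $C_2\in(0,1]$ and $C_3\in(0,\frac12]$ such that for all $x$:*

- *(abstention) $\rho(x)\ge C_2|x-\theta^*|^\alpha$;*
- *(noise) $P(Y\ne\mathbb I(x\ge\theta^*)\mid x,Y\neq\perp)\le\frac12-C_3|x-\theta^*|^\beta$.*

All oracles below satisfy this assumption. It is the case $C_1=1$ of [10]; in the other case, abstention costs only a constant factor. An oracle is *monotone* if $\rho$ is nonincreasing on $[0,\theta^*]$ and nondecreasing on $[\theta^*,1]$.

A *learner* $\Psi$ is a sequence of randomized algorithms $\Psi_n$, where $\Psi_n$ makes at most $n$ queries and outputs an estimate. Let $N_\Psi(L,\epsilon)$ be the least $n$ such that $P(|\Psi_{n'}-\theta^*|>\epsilon)\le\frac14$ for all $n'\ge n$. Any constant in $(0,1)$ could replace $\frac14$. Define
$$\underline e(\Psi,L)=\liminf_{\epsilon\to0}\frac{\log N_\Psi(L,\epsilon)}{\log(1/\epsilon)},$$
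and let $\overline e(\Psi,L)$ be the corresponding limit superior.

Put $\kappa=\alpha+2\beta$ and $b=\frac{2\beta}{1+2\beta}$. For $a>0$ let
$$F(a)=\alpha\max_{\frac1{1+2\beta}\le p\le1}\left(p+\frac{p(1-p)}a\right).$$
This function is continuous and nonincreasing, and it tends to infinity as $a\to0$. Hence there is a unique $\lambda^*>2\beta$ with
$$\lambda^*=F(\lambda^*-2\beta).\tag{1}$$
Since $F\ge\alpha$ and $F(\alpha)\le\alpha+b<\kappa$, we have $\max\{\alpha,2\beta\}\le\lambda^*<\kappa$.

The maximum in $F$ is attained at the admissible $p$ nearest to $(1+a)/2$. Writing $a=\lambda^*-2\beta$, equation (1) therefore takes three forms.

| Range of $\alpha$ | Equation for $\lambda^*$ |
|---|---|
| $\alpha\ge1+2\beta$ | $\lambda^*=\alpha$ |
| $(1-2\beta)(1+4\beta^2)\le\alpha<1+2\beta$ | $4a\lambda^*=\alpha(1+a)^2$, with $0<a<1$ |
| $\alpha<(1-2\beta)(1+4\beta^2)$ | $(1+2\beta)^2a\lambda^*=\alpha\big((1+2\beta)a+2\beta\big)$ |

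For monotone oracles, the relevant exponent will be
$$\mu^*=\max\Big\{\alpha,\ 2\beta,\ \frac{\alpha+2\beta}{1+2\beta}\Big\}.$$

*a) Notation:* The *level-$i$ cells* are the intervals $(m2^{-i},(m+1)2^{-i}]$ in $[0,1]$, with $0$ added to the first. The cells containing $x$ define its binary digits, and $y_i(x)$ is the midpoint of its level-$i$ cell. The length of a set $A$ is $|A|$, and logarithms have base $2$. The symbol $\tilde O$ hides powers of $\log(1/\epsilon)$.

## IV. Results

Section IV-A gives the lower bounds, and Section IV-B gives the algorithm. Together they show that
$$\inf_\Psi\sup_L\overline e(\Psi,L)=\alpha+2\beta,\qquad\inf_\Psi\sup_L\underline e(\Psi,L)=\lambda^*.$$
Section IV-C treats monotone oracles. All proofs are in the appendix.

### A. Lower Bounds

**Theorem 2.** *Let $\Psi$ be any learner.*

*(a) For every $\lambda<\lambda^*$ there is an oracle $L$ with $\underline e(\Psi,L)\ge\lambda$.*

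*(b) For every $\lambda<\mu^*$ there is a monotone oracle $L$ with $\underline e(\Psi,L)\ge\lambda$.*

*(c) There are a monotone oracle $L$ and accuracies $\epsilon_j\to0$ such that $\epsilon_{j+1}=\epsilon_j^{1+2\beta+o(1)}$ and $N_\Psi(L,\epsilon_j)\ge\epsilon_j^{-\kappa+o(1)}$.*

In each part, the oracle is drawn from a distribution that does not depend on $\Psi$, and the conclusion holds almost surely.

Informally, the oracle cuts the digits of $\theta^*$ into blocks ending at positions $q,q^2,q^3,\dots$. Its answer rate drops each time the query matches one more complete block. Testing a guess for block $j$ costs $2^{aq^j}$ queries, and there are about $2^{q^j-q^{j-1}}$ guesses.

A sparse set of digits is left unchecked for as long as Assumption 1 allows. This creates decoys, so that finding block $j$ determines only about $aq^{j+1}/\alpha$ leading digits. Learning $u$ digits from labels costs $2^{(a+2\beta)u}$. Equation (1), with $p=1/q$, balances these two routes.

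### B. Algorithm and Analysis

Algorithm 1 works in rounds of geometrically growing cost and maintains a confidence interval $W$. BISECT uses labels until they become inconclusive. QUIET tests whether the answer rate at a point is small; if so, the point is close to $\theta^*$. SCAN looks for such points on a grid. EXPLORE looks for them by following random paths down the tree of cells, abandoning a path when the answer rate along it fails to fall fast enough.

---

**Algorithm 1** Bisection with a search for low answer rates.

**Input:** $\lambda\in(\lambda^*,\kappa)$. Put $a=\lambda-2\beta$, $\sigma=a\lambda/\alpha$ and $W=[0,1]$. Let $c_0$ be a large constant.

**for** $K=1,2,\dots$, with $t=\sigma K$, **do**

1. Let $(z,\Delta)\leftarrow$ BISECT, and intersect $W$ with $[z-\Delta,z+\Delta]$.
2. Run SCAN$(u)$ for $u=1,\dots,K^2$.
3. Run EXPLORE$(k,s)$ for all integers $1\le k\le K$ and $0\le s\le K$.

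Each call in steps 2 and 3 is cut off after $K^62^t$ queries. When the overall budget runs out, output the midpoint of $W$, or $\frac12$ if $W$ is empty.

**procedure** BISECT

- Start with the cell $[0,1]$. For $w=0,\dots,K^2-1$:
  - Query the midpoint $z$ of the current cell $M=\lceil2c_0K2^t/C_3^2\rceil$ times. Let $R$ be the number of answers, and $S$ the number of ones minus the number of zeros.
  - If $|S|\le\sqrt{c_0KR}$, return $z$ and $\Delta=\min\big\{2^{-w-1},\ (c_0K/(C_3^2R))^{1/(2\beta)},\ (C_22^t)^{-1/\kappa}\big\}$.
  - Otherwise move to the left half if $S>0$, and to the right half if $S<0$.
- Return the midpoint $z$ of the current cell and $\Delta=2^{-K^2-1}$.

**procedure** QUIET$(y,r)$

- Query $y$ exactly $\lceil c_0K/r\rceil$ times. If the fraction answered exceeds $3r/2$, return false.
- Otherwise intersect $W$ with $\{x:|x-y|\le(2r/C_2)^{1/\alpha}\}$ and return true.

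**procedure** SCAN$(u)$

- Go through the cell midpoints $y\in[z-K\Delta,z+K\Delta]$ by increasing level, until QUIET$(y,2^{-\alpha u})$ is true.

**procedure** EXPLORE$(k,s)$

- Let $B$ be the union of the level-$K$ cells that meet $[z-K\Delta,z+K\Delta]$.
- For each level-$K$ cell $X\subseteq B$, in uniformly random order:
  - For $h=k,\dots,K$, evaluate QUIET$(y_g(X),2^{s-ah})$ for $g=0,\dots,h$, reusing results already obtained in this call. If all $h+1$ results are false, abandon $X$.
  - If $X$ was not abandoned, return.

---

In the next two theorems, the constants and the meaning of "small" do not depend on the oracle.

**Theorem 3.** *Let $\Psi$ be Algorithm 1 with input $\lambda\in(\lambda^*,\kappa)$. There is a constant $C$ such that, for every oracle $L$ and all small $\epsilon$, we have $N_\Psi(L,\epsilon)=\tilde O(\epsilon^{-\kappa})$, and some $\epsilon'\in[\epsilon^C,\epsilon]$ satisfies*
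$$N_\Psi(L,\epsilon')=\tilde O\big((\epsilon')^{-\lambda}\big).$$

The algorithm can tell when it has reached such an accuracy, because $W$ is a valid confidence interval at all times. Note also that $\kappa-\lambda^*\le\min\{\alpha,2\beta\}$, so the gain comes from the interaction of abstention and noise.

The accuracies at which the minimax rate is needed are far apart.

**Theorem 4.** *Let $\Psi$ be Algorithm 1 and let $1<q<1+2\beta$. For every oracle $L$ and all small $\epsilon$,*
$$N_\Psi(L,\epsilon)=\tilde O\big(\epsilon^{-\kappa\frac{\alpha+q}{1+\kappa}}\big)\qquad\text{or}\qquad N_\Psi(L,\epsilon^q)=\tilde O\big((\epsilon^q)^{-(\alpha/q+2\beta)}\big).$$

Both exponents are smaller than $\kappa$. Thus no oracle is minimax-hard at both $\epsilon$ and $\epsilon^q$. By Theorem 2(c), the endpoint $1+2\beta$ is sharp.

### C. Monotone Oracles

For a monotone oracle, a point with a low answer rate between two points with higher rates brackets the threshold. This kind of comparison comes from [11]. To use it, we end each round with the following procedure, run for $\ell=2,3,\dots,\lfloor t\rfloor$ in order. Each call is again cut off after $K^62^t$ queries.

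**procedure** DESCEND$(\ell)$

- Let $W'$ be the interval with the same center as $W$ and three times its length.
- Process $y=z$, and then the cell midpoints $y\in W'$ by increasing level.
- To process $y$, run QUIET$(y,2^{-\ell})$. If it is true, then for each $v=0,\dots,K^2$ run QUIET$(y\pm2^{-v},2^{1-\ell})$, counting a point outside $[0,1]$ as false. If both results are false, intersect $W$ with $[y-2^{-v},y+2^{-v}]$.

**Theorem 5.** *With this addition, Algorithm 1 satisfies $\underline e(\Psi,L)\le\mu^*$ for every monotone oracle $L$.*

By Theorem 2(b), this is optimal. When $\alpha\ge1$ we have $\mu^*=\max\{\alpha,2\beta\}$, so a monotone oracle can sustain only the larger of the two costs. For $\alpha=\beta=1$, the three exponents are $\kappa=3$, $\lambda^*=1+2/\sqrt3\approx2.155$ and $\mu^*=2$.

## V. Conclusion

We have determined how slow a single noisy and abstaining oracle can make threshold learning at all accuracies. The exponent is $\lambda^*$ in general and $\mu^*$ for monotone oracles, and both are below the minimax exponent. We have not determined the subpolynomial factors. As in [10], our algorithm is given the parameters of Assumption 1.

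## APPENDIX

### A. Proofs for the Lower Bounds

Fix $q\in(1,1+2\beta]$ and $a\in[0,\alpha/q]$, and put
$$k_j=\lceil q^j\rceil,\qquad u_j=\lceil aq^j/\alpha\rceil,\qquad r_j=2^{-aq^j}.$$
Note that $u_j\le k_{j-1}$.

Draw $\theta$ uniformly from $[0,1]$. For $j\ge1$, let $D_j$ be the set of $x$ whose digits agree with those of $\theta$ at all positions up to $u_{j+1}$, and at all positions up to $k_j$ that are not perfect squares. These sets decrease with $j$. Let $c(x)$ be the number of leading digits that $x$ shares with $\theta$.

The oracle $L_\theta$ has threshold $\theta$ and answer rate
$$\rho(x)=\inf\{r_{j+1}:x\in D_j\},$$
with $\rho=1$ outside $D_1$. Its answers are correct with probability $\frac12(1+2^{-\beta c(x)})$. Assumption 1 holds because $|x-\theta|\le2^{-c(x)}$, and because $x\in D_j$ implies $|x-\theta|^\alpha\le2^{-\alpha u_{j+1}}\le r_{j+1}$.

**Lemma 6.** *Let $2\le i\le j$ and $v<v'$ be integers with $\max\{u_j,k_{i-1}\}\le v\le k_{j-1}$. Put*
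$$\Lambda=\min\{aq^i+2\beta v,\ \ aq^j+q^j-q^{j-1}\}.$$
*If $\hat\theta$ is computed from at most $2^t$ queries to $L_\theta$, then, averaging over $\theta$,*
$$P(|\hat\theta-\theta|\le2^{-v'})\le2^{(t-\Lambda)/2}+2^{1+t-\Lambda+\sqrt{k_j}}+6\cdot2^{\sqrt v-\sqrt{v'}}.$$

*Proof.* Let $L'$ be $L_\theta$ with its answer rate raised to $\rho'=\max\{\rho,r_j\}$. Let $I$ be the level-$v$ cell of $\theta$, and let $L''$ be $L'$ with the answers on $I$ replaced by fair coins. Let $E$ be the event that $|\hat\theta-\theta|\le2^{-v'}$ or some query in $D_j$ is answered.

The oracles $L_\theta$ and $L'$ differ only on $D_j$, where $L'$ answers at least as often. They can be coupled to agree until $L'$ answers a query in $D_j$. The probability in the lemma is therefore at most $P_{L'}(E)$.

Since $v\ge k_{i-1}$, we have $I\subseteq D_{i-1}$, so $\rho'\le r_i$ on $I$. A coin with success probability $(1+\gamma)/2$ has KL divergence at most $\gamma^2$ nats from a fair coin. Hence one response of $L'$ has divergence at most $r_i2^{-2\beta v}\le2^{-\Lambda}$ from that of $L''$. The chain rule and Pinsker's inequality, applied for each $\theta$, give
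$$P_{L'}(E)\le P_{L''}(E)+2^{(t-\Lambda)/2}.$$

The rate $\rho'$ is determined by $D_1,\dots,D_{j-1}$, and $u_j\le v$. So $L''$ depends only on the digits of $\theta$ at positions up to $v$ and at non-square positions up to $k_{j-1}$. Given these digits and the interaction with $L''$, all other digits are independent and uniform.

The expected number of answered queries in $D_{j-1}$ is at most $2^tr_j$. To lie in $D_j$, such a query must match the digits at the non-square positions in $(k_{j-1},k_j]$. There are at least $q^j-q^{j-1}-1-\sqrt{k_j}$ of these. This gives the second term.

Finally, $(v,v']$ contains at least $\sqrt{v'}-\sqrt v-1$ squares. Condition on the interaction and on all digits except those at these positions. The remaining values of $\theta$ are equally likely and $2^{-v'}$-separated, so at most three lie within $2^{-v'}$ of $\hat\theta$. This gives the third term. □

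*Proof of Theorem 2.* All three parts use the same deduction. Suppose that, for each $u$ in an infinite set $U$ of positive integers, Lemma 6 applies with
$$v\le u,\qquad k_j=O(u),\qquad\Lambda\ge\lambda u-O(1).\tag{2}$$
Take $t=\lambda u-u^{2/3}$ and $v'=u+\lceil u^{2/3}\rceil$, and apply the lemma to $\Psi_{\lfloor2^t\rfloor}$. The bound is $2^{-\Omega(u^{1/6})}$, which is summable over $u$. For almost every $\theta$, the success probabilities therefore tend to zero, and
$$N_\Psi(L_\theta,2^{-v'})\ge2^t\quad\text{for all large }u\in U.\tag{3}$$
If $U$ contains all large integers, then $\underline e(\Psi,L_\theta)\ge\lambda$, since $N_\Psi$ is monotone in $\epsilon$.

We claim that if $a>0$ and $p=1/q$, then (2) holds for all large $u$ with
$$\lambda=\min\Big\{a+2\beta,\ \frac{\alpha p(a+1-p)}a\Big\}.\tag{4}$$
Choose $j$ with $u_j\le u<u_{j+1}$. Then $k_j=O(u)$ and $u<aq^{j+1}/\alpha$. The second term in $\Lambda$ equals $q^j(a+1-p)$, so it is at least $\lambda u$. For the first term there are two cases.

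- If $u<k_{j-1}$, take $v=u$ and choose $i$ with $k_{i-1}\le u<k_i$. Then $q^i>u$, so the first term is at least $(a+2\beta)u$.
- If $u\ge k_{j-1}$, take $v=k_{j-1}$ and $i=j$. The first term is at least the second, because $2\beta\ge q-1$.

This proves the claim.

(a) We may assume $2\beta<\lambda<\lambda^*$. Put $a=\lambda-2\beta$. Then $F(a)>\lambda$, so some $p\in[\frac1{1+2\beta},1)$ satisfies $\lambda\le\alpha p(a+1-p)/a$. Since $a+1-p\le\lambda$, this also gives $a\le\alpha p$. Thus $q=1/p$ and $a$ are admissible, and (4) applies.

(b) If $a=\alpha/q$, then $u_{j+1}=k_j$. Each $D_j$ is then a cell, so $L_\theta$ is monotone. The value in (4) is $\alpha p+1-p$. This equals $\kappa/(1+2\beta)$ at $q=1+2\beta$ and tends to $\alpha$ as $q\to1$.

If $a=0$, then $\rho\equiv1$, which is also monotone. Take $q=1+2\beta$, $v=u$, $i=2$, and the least $j$ with $k_{j-1}\ge u$. Then (2) holds with $\lambda=2\beta$.

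(c) Take $q=1+2\beta$, $a=\alpha/q$, $i=j$ and $u=v=k_{j-1}$. Then $\Lambda=\kappa q^{j-1}\ge\kappa(u-1)$, and (3) gives the result. □

### B. Proofs for the Upper Bounds

Here $a$ and $\sigma$ are as in Algorithm 1. Since $\max\{\alpha,2\beta\}<\lambda<\kappa$, we have $0<a<\alpha$ and $a<\sigma$. Put
$$\epsilon_K=2^{-t/\lambda}=2^{-aK/\alpha}\ge2^{-K}.$$
The first $K$ rounds use $O(K^82^t)$ queries in total.

Let $\gamma(z)=2P(Y=1\mid z,Y\ne\perp)-1$. Let $\mathcal G$ be the event that the following hold in all rounds:

- Every completed call QUIET$(y,r)$ returns true if $\rho(y)\le r$, and false if $\rho(y)>2r$.
- Every step of BISECT has $|S-R\gamma(z)|\le\sqrt{c_0KR}$. It also has $R\ge M\rho(z)/2$ if $\rho(z)\ge2^{-t}$.

By the Chernoff and Hoeffding bounds, each such call or step in round $K$ fails with conditional probability at most $3e^{-c_0K/16}$. There are $O(K^82^{\sigma K})$ of them, with a constant independent of $c_0$. We fix $c_0$ so that $P(\mathcal G)\ge\frac78$.

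**Lemma 7.** *On $\mathcal G$, the interval $W$ always contains $\theta^*$. For large $K$, BISECT returns $z=y_w(\theta^*)$ for some $w$, and*
$$|z-\theta^*|\le\Delta\le2^{-w-1},\qquad\rho(z)\Delta^{2\beta}\le2^{-t},\qquad\Delta\le(C_22^t)^{-1/\kappa}.\tag{5}$$

*Proof.* If QUIET$(y,r)$ is true, then $C_2|y-\theta^*|^\alpha\le2r$, so its update keeps $\theta^*$ in $W$.

Whenever BISECT moves, $S$ has the sign of $\gamma(z)$, so the new cell contains $\theta^*$. If it completes the loop, then $|z-\theta^*|\le\Delta$, and (5) holds with $w=K^2$ for large $K$.

Suppose it returns inside the loop, and let $\Delta_0$ be the smaller of the first two terms defining $\Delta$. We have
$$2C_3|z-\theta^*|^\beta\le|\gamma(z)|\le2\sqrt{c_0K/R},$$
so $|z-\theta^*|\le\Delta_0$. Moreover $\rho(z)\Delta_0^{2\beta}\le2^{-t}$. This is trivial if $\rho(z)<2^{-t}$, and otherwise it follows from $R\ge M\rho(z)/2$. Assumption 1 now gives $C_2|z-\theta^*|^\kappa\le2^{-t}$, and (5) follows. □

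Consequently, if $\mathcal G$ holds and $|W|\le2\epsilon$ after round $K$ with probability at least $\frac34$, then $N_\Psi(L,\epsilon)=O(K^82^t)$.

Since $\lambda>\lambda^*$, we have $F(a)<\lambda$. Substituting $p=1/q$ and using compactness, we find $\eta>0$ such that
$$\sigma q-a\ge1-\frac1q+\eta\qquad\text{for all }q\in[1,1+2\beta].\tag{6}$$
Put $J=\lfloor1/\eta\rfloor+1$ and $c=\max\{2,(2^J/C_2)^{1/\alpha}\}$.

Fix a large integer $k$. For $h\ge k-1$ and $s\ge0$, define
$$A_h^s=\Big\{x:\ \min_{g\le i}\rho(y_g(x))\le2^{s-ai}\ \text{ for all }k\le i\le h\Big\}.$$
This is a non-random union of level-$h$ cells. It decreases with $h$ and increases with $s$.

For $K\ge k$, say that $(K,s)$ is *blocked by* $h\in\{k-1,\dots,K-1\}$ if $d=\sigma K-ah$ satisfies
$$2^d\le|A_h^{s+1}|\min\{2^h,\,1/|A_K^s|\}\qquad\text{and}\qquad d\le bh.\tag{7}$$
The first condition says that exploring past level $h$ is expensive. The second says that labels cannot make up for this.

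**Lemma 8.** *Suppose that $K\ge k$, $s<J$, $\theta^*\in A_K^0$, and $(K,s)$ is not blocked by any $h$. Then the probability that $\mathcal G$ holds and $|W|>2c\epsilon_K$ after round $K$ is $O(K^{-2})$.*

*Proof.* Condition on an output of BISECT satisfying Lemma 7. We may assume $\Delta>\epsilon_K$, and then $|B|\le3K\Delta$. If EXPLORE$(k,s)$ finds a cell that it does not abandon, then a test with $r=2^{s-aK}$ was true, so $|W|\le2c\epsilon_K$. It suffices to bound the cost of finding such a cell.

*Step 1: either $|A_K^s\cap B|\ge2\Delta$ or $A_K^s\subseteq B$.* Each $x\in A_K^s$ lies in a cell $I$, of some level $g\le K$, whose midpoint $y$ has $\rho(y)\le2^{s-aK}$. All of $I$ lies in $A_K^s$: the conditions with $i<g$ are shared with $x$, and those with $i\ge g$ are met by $y$. By Assumption 1,
$$|y-z|\le c\epsilon_K+\Delta\le(K-1)\Delta.$$
If one of these cells has length at least $2\Delta$, then $(y-\Delta,y+\Delta)\subseteq A_K^s\cap B$. Otherwise all of them lie in $B$. In both cases $A_K^s\cap B$ is nonempty.

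*Step 2: the expected cost.* On $\mathcal G$, a cell $X\subseteq A_K^s$ is never abandoned, and a cell is tested at level $h+1$ only if it lies in $A_h^{s+1}$. The tests at level $h+1$ cost $O(K^22^{ah})$ queries. They are shared by all $X$ in the same level-$(h+1)$ cell.

Let $V_h$ count the level-$(h+1)$ cells in $A_h^{s+1}$ that contain some $X$ appearing no later than the first cell of $A_K^s\cap B$. Since $B$ is an interval,
$$V_h\le2^{h+1}|A_h^{s+1}\cap B|+2.$$
A given $X$ appears that early with probability at most $2^{-K}/|A_K^s\cap B|$, so also
$$\mathbb EV_h\le|A_h^{s+1}\cap B|/|A_K^s\cap B|.$$
On $\mathcal G$, the cost is thus bounded by a function $Z$ of the random order with
$$\mathbb EZ=O(K^2)\sum_{h=k-1}^{K-1}(2^{ah}+T_h),\qquad T_h=2^{ah}|A_h^{s+1}\cap B|\min\Big\{2^h,\frac1{|A_K^s\cap B|}\Big\}.$$
Here $2^{ah}\le2^t$, because $a<\sigma$.

*Step 3: $T_h=O(K2^t)$.* This is immediate if $|A_K^s\cap B|\ge2\Delta$. Otherwise $A_K^s\subseteq B$ and $|A_K^s|<2\Delta$.

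Let $h_0=\lfloor\log(1/\rho(z))/a\rfloor$, which is infinite if $\rho(z)=0$. The cell with midpoint $z$ contains $\theta^*$ and has length at least $2\Delta$. It lies in $A_i^0$ whenever $k-1\le i\le\min\{h_0,K\}$, because the conditions below level $w$ are shared with $\theta^*$ and the others are met by $z$. In particular, $h_0<K$.

Put $h'=\max\{h,h_0\}$. If $h'>h$, then $|A_{h'}^{s+1}|\ge2\Delta$. Using $|B|\le3K\Delta$, we obtain in both cases
$$T_h\le3K\,2^{ah'}\min\{|A_{h'}^{s+1}|,\Delta\}\,\min\{2^{h'},1/|A_K^s|\}.$$
Let $d=t-ah'$. One of the conditions in (7) fails for $h'$. If the first fails, then $T_h\le3K2^{ah'+d}=3K2^t$.

If the second fails, then $h'<d+d/(2\beta)$. Since $\rho(z)>2^{-a(h'+1)}$, inequality (5) gives $\Delta\le2^{(a-d)/(2\beta)}$. Hence
$$T_h\le3K2^{ah'+h'}\Delta\le3K2^{t+a/(2\beta)}.$$

We conclude that $\mathbb EZ=O(K^42^t)$. By Markov's inequality, $Z$ exceeds the cutoff with probability $O(K^{-2})$. □

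The next lemma uses the fact that the oracle is the same at every scale.

**Lemma 9.** *Let $K_0=\lceil(1+2\beta)^Jk\rceil$. If $\theta^*\in A_{K_0}^0$, then some pair $(K,s)$ with $k\le K\le K_0$ and $s<J$ is not blocked.*

*Proof.* Suppose all these pairs are blocked. For $j=0,\dots,J-1$ in turn, choose $K_{j+1}$ that blocks $(K_j,j)$. Put $q=K_j/K_{j+1}>1$ and $\phi=\sigma q-a$.

The second condition in (7) says that $\phi\le b$. By (6), $\sigma(1+2\beta)-a>b$, so $q<1+2\beta$. Thus every $K_j$ is at least $k$, the construction can continue, and (6) applies to $q$.

The set $A_{K_j}^j$ contains the level-$K_j$ cell of $\theta^*$. We may therefore write $|A_{K_j}^j|=2^{-\zeta_jK_j}$ with $\zeta_j\in[0,1]$. The first condition in (7) becomes
$$\phi+\zeta_{j+1}\le\min\{1,q\zeta_j\}.$$
Using both bounds and then (6), we get
$$\zeta_j\ge\frac{\phi+\zeta_{j+1}}q\ge\phi+\zeta_{j+1}-\Big(1-\frac1q\Big)\ge\zeta_{j+1}+\eta.$$
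Hence $\zeta_0\ge J\eta>1$, a contradiction. □

*Proof of Theorem 3.* The first claim follows from the last inequality in (5).

For the second, let $k$ be the least integer with $c\epsilon_k\le\epsilon$. It suffices to find a non-random $K$ with $k\le K=O(k)$ such that, with probability at least $\frac34$, the event $\mathcal G$ holds and $|W|\le2c\epsilon_K$ after round $K$. We can then take $\epsilon'=c\epsilon_K$, since $2^t=\epsilon_K^{-\lambda}$.

If $\theta^*\in A_{K_0}^0$, Lemmas 8 and 9 provide $K$.

Otherwise there is $h\in[k,K_0]$ with $\rho(y_g(\theta^*))>2^{-ah}$ for all $g\le h$. Take $K=\lceil\alpha h/a\rceil$, so that $t\ge\lambda h$ and $2^{-h}\le2\epsilon_K$. If $w>h$, then $\Delta\le2^{-h}$. If $w\le h$, then (5) gives $\Delta^{2\beta}\le2^{ah-t}\le2^{-2\beta h}$. In both cases $\Delta\le2\epsilon_K$ on $\mathcal G$. □

*Proof of Theorem 4.* Work on $\mathcal G$. Let $u$ be the least integer with $(2/C_2)^{1/\alpha}2^{-u}\le\epsilon$, and let $v=\lceil qu\rceil$.

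Suppose that every midpoint of level at most $v$ has answer rate above $2^{-\alpha u}$. In the first round with $t\ge\alpha u+2\beta v$, inequality (5) gives $\Delta\le2^{-v}\le\epsilon^q$. This is the second alternative.

Otherwise some midpoint $y$ of level at most $v$ has $\rho(y)\le2^{-\alpha u}$, and so $|y-\theta^*|\le\epsilon$. Consider the first round with $t\ge\kappa(\alpha u+v)/(1+\kappa)$. Here $K=\Theta(u)$, so SCAN$(u)$ is run. If $\Delta\le\epsilon$, the first alternative already holds.

If $\Delta>\epsilon$, then $|y-z|\le2\Delta$ and $2^v\Delta\ge1$. The scan succeeds within $O(K2^v\Delta)$ tests. By (5), these cost $O(K^22^{\alpha u+v-t/\kappa})=O(K^22^t)$ queries, which is below the cutoff. Afterwards $|W|\le2\epsilon$, which gives the first alternative. □

### C. The Proof for Monotone Oracles

*Proof of Theorem 5.* The added calls do not change the order of the cost of a round, so we may again work on $\mathcal G$. When DESCEND brackets $y$, we have $\rho(y)\le2^{1-\ell}<\rho(y\pm2^{-v})$ at those endpoints that lie in $[0,1]$. By monotonicity, the bracket contains $\theta^*$.

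Let $S_\ell=\{x:\rho(x)\le2^{-\ell}\}$. This set is empty or an interval containing $\theta^*$. Write $|S_\ell|=2^{-m_\ell}$. Assumption 1 gives $m_\ell\ge\ell/\alpha-O(1)$. If DESCEND$(\ell)$ finishes processing a point of $S_\ell$, then every bracket with $2^{-v}>|S_{\ell-2}|$ is accepted. Afterwards
$$|W|\le4\max\{2^{-m_{\ell-2}},2^{-K^2}\}.\tag{8}$$
Processing one point costs $O(K^32^\ell)$ queries.

*Case 1: $m_\ell/\ell$ is unbounded.* Fix $A>0$. Infinitely many $\ell$ have $m_{\ell-2}\ge A\ell$. For a large such $\ell$, take the first round with $t\ge(1+2\beta A)\ell$. If $z\notin S_\ell$, then (5) gives $\Delta\le2^{-A\ell}$. If $z\in S_\ell$, then (8) gives $|W|\le4\cdot2^{-A\ell}$. Thus $\underline e\le2\beta+1/A$ for every $A$.

*Case 2: $m_\ell=O(\ell)$.* Since $m_\ell$ does not grow exponentially, there is a sequence of indices $\ell^*\to\infty$ along which $m_{\ell^*-2}/m_{\ell^*}\to1$. Put $m=m_{\ell^*}$, and take the first round with $t\ge\max\{\mu^*m,\ell^*\}$. Then $t=\mu^*m+O(1)$, because $\ell^*\le\alpha m+O(1)$.

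We show by induction that DESCEND$(\ell)$ processes a point of $S_\ell$ for each $2\le\ell\le\ell^*$, unless $W$ has already shrunk to a point. This is clear if $z\in S_\ell$. Otherwise (5), together with (8) for the previous call, shows that at the start of the call
$$|W|=O\big(2^{-\max\{\ell/\alpha,\ (t-\ell)/(2\beta)\}}\big).$$
For $\ell=2$, the bound $|W|\le1$ replaces (8).

The interval $W'\cap S_\ell$ has length at least $\min\{|W|,2^{-m}\}$. A point of $S_\ell$ therefore occurs among the first $O(1+2^m|W|)$ midpoints. It is processed before the cutoff provided that
$$\ell+m-\max\{\ell/\alpha,\ (t-\ell)/(2\beta)\}\le t+O(1).\tag{9}$$

To check (9), write $\ell=\alpha xm$, where $x\le1+O(1/m)$.

- If $x\ge1/(1+2\beta)$, the left side is at most $(\alpha x+1-x)m$. This is at most $\mu^*m+O(1)$, by linearity in $x$.
- If $x<1/(1+2\beta)$, then $t-\ell\ge bm$. Equivalently, $m\le(t-\ell)+(t-\ell)/(2\beta)$, which gives (9).

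The induction is complete. By (8) with $\ell=\ell^*$, the algorithm reaches $|W|\le2^{-(1-o(1))m}$ using $2^{(\mu^*+o(1))m}$ queries. □
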